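# One Substitution Provides the Explicit Formula for Infinite-Dimensional HiPPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear State Space Layers (LSSLs) are widely used sequence models, and they are often built from the HiPPO matrix. Takabatake and Yaguchi replaced this matrix by an integral operator and expressed the output of the resulting layer through the Bessel function $J_0$ and the Hankel transform. This note gives a short, self-contained proof of their theorem. The input enters the state space along a single vector, so only the powers of the operator on that vector are needed. One substitution rule computes these powers, and the exponential series then becomes the defining series of $J_0$. The same rule gives the Hankel form. The proof covers every complex square-integrable weight and every continuous input.

## 1 Introduction

State space models offer an efficient way to process long sequences. The LSSL [5] and S4 [4] use them as layers of neural networks, with state matrices taken from the HiPPO framework [3]. Such a layer acts by convolution, so it is natural to ask for its kernel in closed form. For the finite HiPPO matrix, Gu et al. [6] expressed the kernel through Legendre polynomials. Takabatake and Yaguchi [9] introduced an infinite-dimensional HiPPO, and their main result [9, Theorem 2] is an explicit formula for the corresponding layer. They first compute the whole operator exponential, using iterated integrals and modified Bessel functions, and then apply it to the input vector. A later paper [10] also announces an explicit solution for a continuous limit of the HiPPO matrix. Only its abstract was available to me, so the comparisons below are with [9].

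This note proves the theorem of [9] at full strength without computing the whole exponential. The ingredients are known. For the unweighted integration operator $V$, the identity $e^{-tV}1=J_0(2\sqrt{tx})$ is classical. Its right side is the Riemann function of $u_{tx}+u=0$ [1], called the Tricomi function in operational calculus [2]. Normalizing a Volterra operator by a change of variable is also an old technique (see [7]), and studying $e^{tA}B$ in place of $e^{tA}$ is the viewpoint of [6]. From [9] I keep the series expansion of the exponential and the substitution used in the last step there. The simplification comes from making that substitution first, on the input vector alone. It then replaces Lemmas 2–4 and Proposition 2 of [9].

## 2 Background

**LSSL: Linear State Space Layer.** Only scalar inputs and outputs are needed here.

**Definition 1.** Let $H$ be a complex Hilbert space, $A$ a bounded operator on $H$, $b\in H$, and $\mathcal C$ a bounded linear functional on $H$. The associated LSSL sends an input $v:[0,T]\to\mathbb C$ to the output $y$ given by

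$$h'(t)=Ah(t)+v(t)b,\qquad h(0)=0,\qquad y(t)=\mathcal Ch(t). \tag{1}$$

A *strong solution* is an absolutely continuous $h:[0,T]\to H$ with $h(0)=0$ that satisfies the differential equation almost everywhere.

**Bessel function and Hankel transform.** The proof uses nothing about these beyond their definitions:

$$J_0(2z)=\sum_{n=0}^\infty\frac{(-1)^nz^{2n}}{(n!)^2},\qquad \mathcal H_0[f](s)=\int_0^\infty f(r)J_0(sr)\,r\,dr. \tag{2}$$

The series converges uniformly on bounded sets.

## 3 Infinite-Dimensional HiPPO

Fix $N>0$, $\omega\in\mathbb C$ and $\chi\in H:=L^2([0,N],\mathbb C)$. Put

$$[Vf](x)=\chi(x)\int_0^x\overline{\chi(\xi)}f(\xi)\,d\xi,\qquad \rho(x)=\sqrt{\int_0^x|\chi(s)|^2\,ds},\qquad \theta=\rho(N). \tag{3}$$

The Cauchy–Schwarz inequality gives $|Vf|\le\theta\|f\|\,|\chi|$ pointwise, so $V$ is bounded on $H$.

**Definition 2** ([9]). The *infinite-dimensional HiPPO* consists of the state operator $\mathcal F_{\chi,\omega}=-V-\omega I$ and the input map $a\mapsto a\chi$. Its LSSL with readout $c\in H$ is the system (1) with

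$$A=\mathcal F_{\chi,\omega},\qquad b=\chi,\qquad \mathcal Cf=\int_0^Nc(x)f(x)\,dx. \tag{4}$$

The name comes from the case $\chi(x)=\sqrt{2x+1}$, $\omega=\frac12$. With $v(t)=u(t)-\frac12\int_0^te^{-(t-s)}u(s)\,ds$, the trapezoidal rule of unit step turns this system into the usual HiPPO layer with input $u$ [9, Theorem 1]. That fact is not used below.

## 4 The explicit representation

We first write the output as a convolution and then identify its kernel. The proofs are in Appendix A.

### 4.1 An implicit representation

The starting point is the standard variation of constants formula.

**Proposition 1.** If $v$ is continuous, then (1) has exactly one strong solution, and

$$y(t)=\int_0^tK(t-\tau)v(\tau)\,d\tau,\qquad K(t)=\mathcal Ce^{tA}b. \tag{5}$$

### 4.2 The Bessel and Hankel formulas

**Theorem 1** (Takabatake and Yaguchi [9, Theorem 2]). Let $\chi,c\in L^2([0,N],\mathbb C)$ and $\omega\in\mathbb C$. Let $v$ be Lipschitz continuous, or merely continuous, on $[0,T]$. Then the LSSL (4) has a unique strong solution, whose output is

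$$y(t)=\int_0^N\!\!\int_0^tc(x)\chi(x)\,J_0\!\left(2\sqrt{t-\tau}\,\rho(x)\right)e^{-\omega(t-\tau)}v(\tau)\,d\tau\,dx. \tag{6}$$

If moreover $c(x)=\hat c(\rho(x))\overline{\chi(x)}$ for a measurable function $\hat c$, then

$$y(t)=\int_0^t2\,\mathcal H_0\!\left[\hat c\,\mathbb 1_{[0,\theta]}\right]\!\left(2\sqrt{t-\tau}\right)e^{-\omega(t-\tau)}v(\tau)\,d\tau. \tag{7}$$

The reason is that the substitution $r=\rho(x)$ turns $|\chi(x)|^2dx$ into $2r\,dr$. Integrating monomials therefore gives

$$V^n\chi=\frac{\chi\rho^{2n}}{n!}.$$

The exponential series supplies a second factor $1/n!$, and together they form the denominator $(n!)^2$ in (2).

**Remark 1.** The weight $\chi$ may be unbounded, and it may vanish on sets of positive measure. The proof never divides by $\chi$ or inverts $\rho$.

## 5 Comparison with the original proof

Table 1 lists the steps of the two arguments. No result of [9] is used in Appendix A.

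*Table 1: The two proofs. Numbers in the middle column refer to statements in [9].*

| Step | Proof in [9] | Present proof |
|---|---|---|
| Solving (1) | A semigroup theorem for reflexive spaces, cited from [8] | An integrating factor |
| Powers of $V$ | An $n$-fold integral over a simplex, symmetrized over permutations (Lemma 2) | The integral of a monomial |
| Summing the series | An integral kernel involving $I_1$ (Lemmas 3 and 4) | The definition of $J_0$ |
| Reaching $J_0$ | Passing from $I_1$ to $J_1$, changing variables, and integrating $J_1$ (Proposition 2) | Not needed |
| Hankel form | A second change of variables | The substitution already used |

The longer route also describes $e^{t\mathcal F_{\chi,\omega}}f$ for arbitrary $f$. The theorem does not need this, because the initial state is zero.

The present proof also gives an independent check of the signs. The Bessel identities in the proof of [9, Proposition 2] should read $iI_1(iz)=-J_1(z)$ and $J_0'=-J_1$, and both appear there without the minus sign. As a result, the integral term in [9, Eq. (42)] has the wrong sign. The two slips cancel in the case $f=\chi$, so the main theorem is correct as stated.

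## 6 Conclusion

The explicit formula for the infinite-dimensional HiPPO layer follows from variation of constants and one substitution rule. The operator $V$ maps the input vector to successive weighted monomials, and their exponential generating series is $J_0$. The argument needs no formula for repeated integration and no identity between special functions.

## References

[1] R. Courant and D. Hilbert. *Methods of Mathematical Physics*, volume II. Wiley, 1989. See also "Riemann method", *Encyclopedia of Mathematics*.

[2] G. Dattoli and S. Licciardi. Operational vs. umbral methods and Borel transform. arXiv:1908.04160, 2019.

[3] A. Gu, T. Dao, S. Ermon, A. Rudra, and C. Ré. HiPPO: Recurrent memory with optimal polynomial projections. In *Advances in Neural Information Processing Systems*, 2020.

[4] A. Gu, K. Goel, and C. Ré. Efficiently modeling long sequences with structured state spaces. In *International Conference on Learning Representations*, 2022.

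[5] A. Gu, I. Johnson, K. Goel, K. Saab, T. Dao, A. Rudra, and C. Ré. Combining recurrent, convolutional, and continuous-time models with linear state-space layers. In *Advances in Neural Information Processing Systems*, 2021.

[6] A. Gu, I. Johnson, A. Timalsina, A. Rudra, and C. Ré. How to train your HiPPO: State space models with generalized orthogonal basis projections. arXiv:2206.12037, 2022.

[7] G. K. Kalisch. On similarity, reducing manifolds, and unitary equivalence of certain Volterra operators. *Annals of Mathematics*, 66:481–494, 1957.

[8] A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.

[9] A. Takabatake and T. Yaguchi. Infinite-dimensional HiPPO provides an explicit formula for LSSLs. In *NeurIPS 2025 Workshop: MATH-AI*, 2025.

[10] State space model with continuous limit of HiPPO matrix: Eigenvalue analysis and explicit solution formula. In *International Conference on Machine Learning*, 2026. Abstract at icml.cc/virtual/2026/poster/62656.

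## A Proofs

### A.1 Proof of Proposition 1

A strong solution is the integral of the continuous function $Ah+vb$, so it is $C^1$. For $C^1$ functions, the product rule shows that the differential equation in (1) is equivalent to $(e^{-tA}h(t))'=v(t)e^{-tA}b$. With $h(0)=0$, this holds if and only if

$$h(t)=\int_0^tv(\tau)\,e^{(t-\tau)A}b\,d\tau .$$

Applying the bounded functional $\mathcal C$ gives (5). □

### A.2 Proof of Theorem 1

The following lemma is the usual substitution rule. Its proof is included because $\rho$ need not be smooth or injective.

**Lemma 1.** Let $g$ be a Borel function on $[0,\theta]$ that is nonnegative or integrable against $r\,dr$. For every $x\in[0,N]$,

$$\int_0^xg(\rho(\xi))\,|\chi(\xi)|^2\,d\xi=\int_0^{\rho(x)}g(r)\,2r\,dr. \tag{8}$$

*Proof.* Each side integrates $g$ against a finite Borel measure on $[0,\rho(x)]$. Such a measure is determined by its distribution function, so it suffices to take $g=\mathbb 1_{[0,s]}$ with $0\le s\le\rho(x)$. Since $\rho$ is continuous and nondecreasing with $\rho(0)=0$, the set $\{\xi\in[0,x]:\rho(\xi)\le s\}$ is an interval $[0,a]$ with $\rho(a)=s$. The left side is then $\rho(a)^2=s^2$, which equals the right side. □

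*Proof of Theorem 1.* Taking $g(r)=r^{2n}$ in (8) gives

$$V[\chi\rho^{2n}]=\frac{\chi\rho^{2n+2}}{n+1},\qquad\text{and hence}\qquad V^n\chi=\frac{\chi\rho^{2n}}{n!}\quad(n\ge0).$$

Therefore, for $t\ge 0$,

$$e^{t\mathcal F_{\chi,\omega}}\chi=e^{-\omega t}\sum_{n=0}^\infty\frac{(-t)^n}{n!}V^n\chi=e^{-\omega t}\chi\sum_{n=0}^\infty\frac{(-t)^n\rho^{2n}}{(n!)^2}=e^{-\omega t}\chi\,J_0\!\left(2\sqrt t\,\rho\right). \tag{9}$$

The last series converges uniformly on $[0,N]$ because $0\le\rho\le\theta$, so these equalities hold in $L^2$. By Proposition 1, there is a unique strong solution, and its output is (5) with

$$K(t)=e^{-\omega t}\int_0^Nc(x)\chi(x)\,J_0\!\left(2\sqrt t\,\rho(x)\right)dx. \tag{10}$$

Exchanging the two integrals gives (6). Fubini's theorem applies because $c\chi\in L^1$ and the other factors are continuous on $[0,N]\times[0,t]$.

Now let $c=(\hat c\circ\rho)\overline\chi$. We may take $\hat c$ to be Borel, since by (8) changing it on a null set changes $c$ only on a null set. Also by (8), $\int_0^\theta|\hat c(r)|^2\,2r\,dr=\|c\|^2<\infty$, so $g(r)=\hat c(r)J_0(2\sqrt t\,r)$ is integrable against $r\,dr$ on $[0,\theta]$. With this $g$ and $x=N$, identity (8) turns (10) into

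$$K(t)=e^{-\omega t}\int_0^\theta\hat c(r)\,J_0\!\left(2\sqrt t\,r\right)2r\,dr=2e^{-\omega t}\,\mathcal H_0\!\left[\hat c\,\mathbb 1_{[0,\theta]}\right]\!\left(2\sqrt t\right).$$

Inserting this in (5) gives (7). □
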